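# Stability of multilevel tournament pivoting: worst-case growth, and polynomial growth for Gaussian matrices on a fixed platform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tournament pivoting allows the LU factorization to approach the lower bounds on communication, and its recursive version does so at every level of a hierarchical platform. We study the growth factor of these algorithms in exact arithmetic, for block sizes that divide one another. With $l$ levels and reduction trees of heights $H_1,\dots,H_l$, the growth factor is at most $2^{Dn}$, where $D=\prod_j(H_j+1)$. For binary trees, a cyclic row layout and large, well separated block sizes, we show that this exponent is asymptotically attained. Hence CALU does not obey the bound $2^{n-1}$ of partial pivoting, and the multilevel worst case is doubly exponential in $l$. We then prove that, for a fixed number of levels and fixed trees, a Gaussian matrix has polynomial growth with high probability. The exponent depends on the platform but not on the block sizes, which may be proportional to $n$. For platforms that grow with $n$ we obtain the weaker bound $n^{O(Q\log n)}$, where $Q$ is the product of the tree sizes.

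**Keywords:** LU, tournament pivoting, growth factor, hierarchical platforms, random matrices

## 1 Introduction

Gaussian elimination with partial pivoting (GEPP), in its usual parallel form, synchronizes the processors at every column. CALU [2] avoids this by selecting the pivots of a whole panel in one reduction, called a tournament. On a hierarchical platform, each match of the tournament can itself be played by a communication avoiding factorization. This gives the algorithm 2D-ML-CALU, introduced in [1] and extended to any depth by Grigori, Jacquelin and Khabou [3]. Its communication cost is well understood. Its stability was tested in [3] for up to three levels, and was left open beyond.

On the worst-case side, Wilkinson [11] showed that the largest growth factor of GEPP is $2^{n-1}$. The orders of growth of complete and rook pivoting were recently found by Shah and Urschel [8]. For CALU with a tree of height $H$, Grigori, Demmel and Xiang [2] proved the bound $2^{n(H+1)-1}$. They built Wilkinson-like panels with very large multipliers, but found no growth above $2^{n-1}$, and conjectured that the bound of GEPP remains valid. Smaller bounds are known when the matches use strong rank revealing QR instead of GEPP [5].

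On the average-case side, the experiments of Trefethen and Schreiber [9] were followed by Sankar's quasi-polynomial bound for GEPP [6]. Huang and Tikhomirov [4] proved that Gaussian matrices have polynomial growth, and Urschel [10] obtained the sharp order $n^{1/2+o(1)}$. These analyses use the fact that the $k$-th pivot depends only on the first $k$ columns. A tournament does not have this property. Its candidates have been selected by looking at the entire panel, whose width is proportional to $n$ in the communication optimal setting on a fixed platform. We know of no earlier average-case bound for tournament pivoting.

The first half of this paper treats the worst case (Theorem 1). We bound the growth at any depth. For binary trees and large, well separated block sizes, we construct matrices that asymptotically attain the exponent of the bound. With one level this disproves the conjecture of [2]. With several levels the construction assumes a cyclic row layout, and it shows that the heights of the trees multiply.

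The second half contains our main result (Theorem 2). On any fixed platform, CALU and both variants of ML-CALU have polynomial growth on Gaussian matrices, for all nested block sizes. We borrow the general plan of [6, 4, 10]: control the intermediate singular values over a sequence of scales, repair the remaining ones with fresh columns, and use the pivoting rule for the last few steps. Two new arguments handle the lookahead. First, a rotation of a window of columns can influence the algorithm only through the pivot choices made inside that window. Second, the choices made further to the right can be ordered so that their insensitivity to perturbations follows by an induction of bounded length.

## 2 Toward a combinatorial model of multilevel pivoting

We write $A_{I,k}$ for the submatrix with rows $I$ and the first $k$ columns, and $A_{I,(t,k]}$ when the columns are $t+1,\dots,k$. The smallest of the $\min(p,q)$ singular values of a $p\times q$ matrix $M$ is $\sigma(M)$. A matrix is *generic* if $A_{I,|I|}$ is nonsingular whenever it is defined. The Schur complement of this block is denoted $A/I$, and is again generic. If $I(k)$ is the set of the first $k$ pivot rows, the growth factor is
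$$g(A)=\max_{0\le k<n}\|A/I(k)\|_{\max}\,/\,\|A\|_{\max}.$$

**The algorithm.** Fix block sizes $1=b_0\mid b_1\mid\dots\mid b_l\mid b_{l+1}=n$. For $1\le j\le l$, fix a rooted tree with $N_j$ nodes and height $H_j$. Put
$$D_j=\prod_{i=1}^{j}(H_i+1),\qquad D=D_l,\qquad Q=\prod_{j=1}^lN_j .$$
The procedure $\Phi_j$ receives a list of $m$ rows with $b_{j+1}$ columns and returns $\min(m,b_{j+1})$ ordered pivot rows. The procedure $\Phi_0$ is GEPP, with ties broken by position. For $j\ge1$, $\Phi_j$ treats successive panels of $b_j$ columns as follows, until it runs out of rows or columns.

1. The remaining rows are distributed among the leaves of the $j$-th tree.
2. Each node applies $\Phi_{j-1}$ to its rows of the panel. It sends the selected rows, with unmodified entries, to its parent, which stacks them.
3. The rows selected at the root become pivots, in the order returned there, and the trailing matrix is updated.

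The factorization is $\Phi_l$. For $l=1$ this is CALU, which also covers 1D-ML-CALU, since the two are numerically equivalent [3]. For general $l$ it is 2D-ML-CALU. The *layout* is the rule that distributes and stacks rows. It may depend in any way on earlier pivot choices, but not otherwise on the entries.

**Calls.** Consider a call $C$ of $\Phi_j$. It works on the columns $(t_C,t_C+b_{j+1}]$. The enclosing calls have eliminated a set $F_C$ of $t_C$ rows, and the input of $C$ is the part of $A/F_C$ in these columns and in a set $S_C$ of rows. Let $R_C=F_C\cup S_C$. Let $I_C(k)$ consist of $F_C$ and the first $k-t_C$ rows returned by $C$, or all of them if there are fewer. The *boundaries* of $C$ are the integers $t_C,t_C+b_j,\dots,t_C+b_{j+1}$.

**Decisions and tracks.** A *decision* is one pivot choice in a call of $\Phi_0$. A decision at column $k$ has a set $I$ of $k-1$ previous pivots and a set $S$ of candidates. It selects
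$$\operatorname*{arg\,max}_{i\in S}\ |\det A_{I\cup\{i\},k}|. \tag{1}$$
We serialize the algorithm by taking panels from left to right, and tree nodes in a fixed order with children before parents. Then $I$ and $S$ are functions of the earlier decisions.

A call has an *address*, which gives a panel and a tree node for each enclosing level. The *track* of a decision is the tuple $(\nu_l,\dots,\nu_1)$ of tree nodes in the address of its call. We number the tracks $1,\dots,Q$ in lexicographic order. Each track has at most one decision per column.

**Interpolation constants.** Let $\kappa_C(k)$ be the least $\kappa\ge1$ such that
$$\|A_{R_C,k}z\|_\infty\le\kappa\,\|A_{I_C(k),k}z\|_\infty\qquad\text{for all }z\in\mathbb R^k .$$
For the outermost call we write $\kappa(k)$. A column of $A/I(k)$ is a column of $A$ minus its interpolant on $I(k)$. Column $k$ of the factor $L$ has the form $A_{[n],k}z$, and is a coordinate vector on $I(k)$. Therefore
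$$\max\{g(A),\|L\|_{\max}\}\le1+\max_k\kappa(k),\qquad \kappa(k)\le \frac{n\|A\|_{\max}}{\sigma(A_{I(k),k})}. \tag{2}$$

**Lemma 1.** *Let $A$ be generic, $C$ a call of $\Phi_j$, $k$ one of its columns, and $t\le k$ one of its boundaries.*

*(a) If $j\ge1$, then $\kappa_C(k)\le(\max_{C'}\kappa_{C'}(k))^{H_j+1}$, where $C'$ ranges over the calls made for the panel containing $k$. An empty maximum is $1$.*

*(b) If $A_{I_C(t),k}z=0$, then $\|A_{R_C,k}z\|_\infty\le(2^{D_j(k-t)}-1)\|A_{I_C(k),k}z\|_\infty$.*

*(c) $\kappa_C(k)\le2^{D_j(k-t)}\big(1+n\|A\|_{\max}/\sigma(A_{I_C(t),k})\big)$, where the last factor is omitted if $t=0$.*

*Proof.* (a) Every row of $R_C$ lies in $R_{C'}$ for some leaf $C'$. Each $I_{C'}(k)$ is contained in the set $R$ of the parent node, and at the root $I_{C'}(k)=I_C(k)$. Chain the inequalities along a path to the root.

(b) We use induction on $j$. Suppose first that $k$ lies in the panel that begins after $t$. For $j=0$ the claim says that the pivot is the largest entry of its column. For $j\ge1$, chain the induction hypothesis as in (a), and use $(a-1)^{h}\le a^{h}-1$ for $a\geq1$.

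For several panels, let $t'$ be the next boundary after $t$. Choose $z'$ supported on the first $t'$ coordinates so that $Az'$ and $Az$ agree on $I_C(t')$. The one-panel case applies to $z'$, with some constant $\alpha$. By induction on the number of panels, the claim applies to $z-z'$ from $t'$ on, with some constant $\beta$. The total is $\alpha+\beta(1+\alpha)=(1+\alpha)(1+\beta)-1$, as required.

(c) Write $z=z_1+z_2$, where $z_1$ is the vector of least norm such that $Az_1$ and $Az$ agree on $I_C(t)$. Then $\|Az_1\|_\infty\le n\|A\|_{\max}\|A_{I_C(t),k}z\|_\infty/\sigma(A_{I_C(t),k})$. Apply (b) to $z_2$. ∎

The proof of (b) does not need $A$ to be square. Its one-panel case shows that a tournament of level $j$, or any subtree of it, selects from a generic panel $X$ a set $J$ with
$$\|Xz\|_\infty\le K_j\|X_Jz\|_\infty\quad\text{for all }z,\qquad K_j=2^{D_jb_j}. \tag{3}$$

## 3 Worst-case growth

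In the *cyclic layout*, the $j$-th tree is a complete binary tree with $P_j=2^{H_j}\ge2$ leaves. The remaining rows are dealt cyclically to the leaves. Each node sends up its selected rows in the order in which it received them, and the parent concatenates the two lists.

**Theorem 1.** *For all trees, all layouts and every generic $A$, we have $g(A)\le2^{D(n-1)}$. Conversely, suppose that the layout is cyclic and that*
$$\eta=1-\frac3{b_1}-3\sum_{j=1}^l\frac{P_jb_j}{b_{j+1}}>0 .$$
*Then $g(A)\ge2^{\eta Dn}$ for all generic $A$ in a nonempty open set, and some orthogonal matrix has growth at least $2^{\eta Dn}/n$.*

*For $l=1$, the cyclic layout may be replaced by any layout on the same tree that depends only on the pivots already eliminated and gives each leaf at least $\lfloor m/P_1\rfloor$ of the $m$ remaining rows.*

For example, CALU with two leaves and $b_1=8$ has growth at least $2^{5n/4-96}$. With $P_j=2$, $b_1\ge12$ and $b_{j+1}\ge24\,l\,b_j$, the multilevel algorithm has growth at least $2^{2^{l-1}n}$. By contrast, CALU with a binary tree on the same $2^l$ process rows never exceeds $2^{(l+1)n}$. For the block sizes of [3], $b_{j+1}/b_j$ is of order $P_j\log^2P_j$, so $1-\eta=O(1/b_1+\sum_j\log^{-2}P_j)$.

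The upper bound follows from (2) and Lemma 1(b) with $t=0$. The rest of this section proves the lower bound.

### 3.1 One panel

Say that a procedure *forces* $J$ on a matrix $X$ if it selects the set $J$ on every generic matrix near $X$. The matrix $X$ itself need not be generic. Forcing is an open condition. By (1), it is preserved by changing the signs of rows, and by multiplying on the right by an invertible upper triangular matrix.

**Lemma 2.** *Suppose that the square block $X_J$ of a panel is nonsingular, and that every other row $x$ satisfies $\|xX_J^{-1}\|_\infty<1/K_j$. Then a tournament of level $j$, or a subtree of it, run on $X$ forces $J$.*

*Proof.* The hypothesis is open, so we may assume that $X$ is generic. If the selected set missed some $i\in J$, then $z=X_J^{-1}e_i$ would violate (3). ∎

We will establish the following property by induction on $j$, with $w=b_{j+1}$.

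> $\mathcal P_j(\mu)$: Given a list of rows, a set $J$ of $w$ consecutive positions in it, $p\in J$ and $q\notin J$, there is a nonsingular $B$, with rows indexed by $J$, such that $(B^{-1})_{w,p}\ge\mu$ and $\Phi_j$ forces $J$ on the matrix with $X_J=B$, $X_q=e_w^T$ and all other rows zero.

For $j=0$ we use Wilkinson's pattern. List $p$ first. Let $B$ be $\lambda$ times the unit lower triangular matrix with $-\theta$ everywhere below the diagonal, where $0<\theta<1<\lambda$. GEPP selects the rows of $B$ in order, with no tie, and $(B^{-1})_{w,p}=\theta(1+\theta)^{w-2}/\lambda$. Taking $\theta$ and $\lambda$ near $1$ gives $\mathcal P_0(\mu_0)$ with $\mu_0=2^{b_1-3}$.

The next lemma is a recursive form of the large-multiplier examples of [2].

**Lemma 3.** *Assume $\mathcal P_{j-1}(\mu)$. Let $U$ be a set of at least $2P_jb_j$ consecutive rows among those remaining in a call of $\Phi_j$, and let $p\in U$. Then there are a panel $X$ vanishing outside $U$, a set $J\subset U$ containing $p$, and a row $q\in U\setminus J$, such that the tournament forces $J$, the block $X_J$ is nonsingular, and*
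$$(X_qX_J^{-1})_p\ge\mu^{H_j+1}.$$

*Proof.* Write $b=b_j$ and $H=H_j$. The list of each leaf contains at least $2b$ consecutive rows of $U$. Choose a leaf $v_0$ in the half of the tree that does not contain $p$, and let $v_0,\dots,v_H$ be its path to the root.

In $v_0$, choose a set $J_0$ of $b$ consecutive rows of $U$, and one more row $q\in U$. For $1\le h\le H$, choose a set $J_h$ of $b$ rows of $U$ in a single leaf of the subtree rooted at the sibling of $v_{h-1}$. We can do so with $p\in J_H$. Pick $p_h\in J_h$, with $p_H=p$.

Let $B_0$ be given by $\mathcal P_{j-1}(\mu)$ for the list of $v_0$ and the data $(J_0,p_0,q)$. For $h\ge1$, let $B_h$ be given for the stack of $J_{h-1}$ and $J_h$ and the data $(J_h,p_h,p_{h-1})$. For $\varepsilon>0$ put
$$\Theta_h=\varepsilon I+B_{h-1}^{-1}e_{p_{h-1}}e_b^T,\qquad T_H=I,\qquad T_{h-1}=\Theta_hT_h .$$
Each $\Theta_h$ is upper triangular and invertible, with last diagonal entry at least $\mu$. Set $X_{J_h}=B_hT_h$ and $X_q=e_b^TT_0$. All other rows are zero.

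By Lemma 2, the sibling of $v_{h-1}$ forces $J_h$. The input of $v_0$, multiplied by $T_0^{-1}$, is the matrix of $\mathcal P_{j-1}(\mu)$, so $v_0$ forces $J_0$. The input of $v_h$, multiplied by $T_h^{-1}$, has the blocks
$$B_h\quad\text{and}\quad B_{h-1}\Theta_h=\varepsilon B_{h-1}+e_{p_{h-1}}e_b^T .$$
It tends to the matrix of $\mathcal P_{j-1}(\mu)$ as $\varepsilon\to0$. Hence, for small $\varepsilon$, each $v_h$ forces $J_h$. With $J=J_H$ we obtain $(X_qX_J^{-1})_p=(T_0)_{bb}(B_H^{-1})_{b,p}\ge\mu^{H+1}$. ∎

### 3.2 A sequence of panels

Assume $\mathcal P_{j-1}(\mu_{j-1})$. Let $J$ be a set of $w=b_{j+1}$ consecutive rows, and let $p\in J$. We build the first $M=w/b_j-2P_j$ panels by Lemma 3, taking for $U$ the rows of $J$ not yet selected. Each panel vanishes on the rows selected before it, so earlier eliminations do not change it. By continuity of the Schur complement, the same sets are selected on all nearby generic matrices.

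We follow the effect of these eliminations on an extra column $y$, initially $e_p$. We also maintain a *carrier* row, initially $p$. At each panel, apply Lemma 3 with the carrier $p'$ as the distinguished row. This gives $X$, $J'$ and $q'$, and the elimination replaces $y_{q'}$ by
$$y_{q'}-X_{q'}X_{J'}^{-1}y_{J'} .$$
Changing the sign of row $p'$ of $X$ changes the sign of the term in $y_{p'}$, and of no other term. For one of the two signs, the new $|y_{q'}|$ is at least $\mu_{j-1}^{H_j+1}|y_{p'}|$. Take that sign, and make $q'$ the carrier. After $M$ panels the carrier's entry has modulus at least $2K_j\mu_j$, where we define
$$\mu_j=\mu_{j-1}^{(H_j+1)M}/(2K_j).$$

If $j<l$, fill each of the last $2P_j$ panels with a block $2K_jI$ on $b_j$ unselected rows of $J$, and with zeros in the other rows of $J$. Use the carrier as the very last row. By Lemma 2 these blocks are forced, even in the presence of the row $X_q=e_w^T$. The resulting matrix $B$ is block lower triangular. By forward substitution, $(B^{-1})_{w,p}$ is the carrier's entry divided by $2K_j$. After a change of sign of the last diagonal entry if necessary, $\mathcal P_j(\mu_j)$ holds.

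Write $\log_2\mu_j=\eta_jD_jb_{j+1}$. Then $\eta_0=1-3/b_1$, and since $\eta_{j-1}\le1$ and $P_j\ge2$,
$$\eta_j\ge\eta_{j-1}\Big(1-\frac{2P_jb_j}{b_{j+1}}\Big)-\frac{2b_j}{b_{j+1}}\ge\eta_{j-1}-\frac{3P_jb_j}{b_{j+1}} .$$
Thus $\eta_l\ge\eta$.

For $j=l$, scale the first $M$ panels so that their entries are at most $1$. Take $e_p$ as the last column and zero for the other columns. Every nearby generic matrix $A$ has growth at least $\mu_l\ge2^{\eta Dn}$.

The orthogonal factor $V$ in the QR factorization of such an $A$ has the same pivots as $A$. It also has the same elimination operator $E$, the linear map that takes a column to its Schur complement after $M$ panels. The matrix $EV$ consists of zeros and the Schur complement of $V$, and $\|EV\|_2=\|E\|_2\ge\mu_l$. Hence $g(V)\ge\mu_l/n$.

Finally, for $l=1$ the construction uses only that each leaf holds $2b_1$ remaining rows. Indeed $\mathcal P_0$ does not depend on positions, and it fixes the order of the pivots, so the layout of the next panel is known. This completes the proof of Theorem 1. ∎

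## 4 Average-case growth

In this section $A$ is an $n\times n$ *Gaussian* matrix, that is, its entries are independent standard normal variables.

**Theorem 2.** *Fix $l$, the $l$ trees, and $\gamma\ge1$. There are constants $c$ and $n_0$ such that the following holds for all $n\ge n_0$, all block sizes $b_1\mid\dots\mid b_l\mid n$ and all layouts. With probability at least $1-n^{-\gamma}$,*
$$g(A)\le n^c\qquad\text{and}\qquad\|L\|_{\max}\le n^c,$$
*and every generic matrix within distance $n^{-c}$ of $A$ in the spectral norm yields the same decisions.*

**Theorem 3.** *There are absolute constants $c$ and $n_0$ such that, for $n\ge n_0$, $\gamma\ge1$ and any levels, trees, nested block sizes and layout, $g(A)$ and $\|L\|_{\max}$ are at most $n^{c(Q+\gamma)\log n}$ with probability at least $1-n^{-\gamma}$.*

We use two tools throughout.

**A small ball estimate.** This estimate is standard; see [7] for related ones. If $Z$ is a fixed $p\times q$ matrix with $p\le q$, and $G$ is Gaussian, then
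$$\mathbb P\big[\sigma(Z+\delta G)\le\delta\varepsilon/\sqrt p\,\big]\le p\,\varepsilon^{\,q-p+1}. \tag{4}$$
Indeed, on this event some row is within $\delta\varepsilon$ of the span of the others. Given the other rows, this confines $q-p+1$ independent normal coordinates of variance $\delta^2$ to intervals of length $2\delta\varepsilon$.

**Replaying the algorithm.** Let $A'$ be a matrix and $W$ a set of *free* columns. For each word in $[n]^{Q|W|}$, run the algorithm by reading the decisions at free columns from the word, and computing the other decisions by (1) from $A'$. Stop if a letter is not a candidate. This gives at most $n^{Q|W|}$ *replays*, all determined by $A'$.

Suppose that, up to some moment, each decision for $A$ at a column outside $W$ is also what (1) gives for $A'$ with the same $I$ and $S$. Then, up to that moment, the run on $A$ is one of the replays.

### 4.1 Rotating a window of columns

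Let $\Lambda_d(M)=\prod_{i\le d}\max\{\sigma_i(M),1\}$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, extended by zeros. This is the largest norm of an exterior power of $M$ of order at most $d$. Hence $\Lambda_d$ is submultiplicative. The following estimate is proved in Appendix A.

**Lemma 4.** *Let $T$ be a $p\times q$ block of a Haar orthogonal matrix of order $m$, where $s=p-q\ge1$ and $p<m\le6s$. Then $\mathbb E\,\Lambda_d(T^\dagger)^s\le c_0^{\,sd}$ for all $d\ge1$, with $c_0$ an absolute constant.*

**Lemma 5.** *Let $1\le d\le k\le n$, $n\ge8$ and $\gamma\ge1$. Let $I$ be a set of $k$ rows that is an arbitrary function of all the decisions. With probability at least $1-n^{-\gamma}$, the $d$-th smallest singular value of $A_{I,k}$ is at least*
$$n^{-c_1(Q+\gamma)(1+(\log_2n)/d)},$$
*with $c_1$ an absolute constant.*

*Proof.* Append to $A$ another $n$ Gaussian columns, which the algorithm ignores. Let $\rho_0=k$ and $\rho_{i+1}=\lfloor\rho_i/2\rfloor$, stopping at $\rho_{i_*}=1$. Thus $i_*\le\log_2n$. Consider the windows $W_i=(k-\rho_i,k+\rho_i]$.

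Take the vectors in the row space of $A_{I,2k}$ that vanish to the left of $W_i$, and restrict them to $W_i$. Almost surely, for all $I$, they form a space $\mathcal U_i$ of dimension $\rho_i$. Let $U_i$ be a $\rho_i\times2\rho_i$ matrix whose rows are an orthonormal basis of $\mathcal U_i$, and let $\hat U_i$ be its left half.

*A recursion.* Fix $i<i_*$ and write $\rho=\rho_i$, $r=\rho_{i+1}$. Choose the basis so that the last $r$ rows of $U_i$ vanish to the left of $W_{i+1}$. Their restriction to $W_{i+1}$ is $M_2U_{i+1}$ for some $r\times r$ matrix $M_2$. Hence
$$\hat U_i=\begin{pmatrix}M_1&Y\\0&M_2\hat U_{i+1}\end{pmatrix}
=\begin{pmatrix}I&0\\0&M_2\hat U_{i+1}\end{pmatrix}\begin{pmatrix}I&Y\\0&I\end{pmatrix}\begin{pmatrix}M_1&0\\0&I\end{pmatrix},$$
with $\|Y\|_2\le1$. It follows that
$$\Lambda_d(\hat U_i^{-1})\le2^d\,\Lambda_d(M_1^{-1})\,\Lambda_d(M_2^{-1})\,\Lambda_d(\hat U_{i+1}^{-1}). \tag{5}$$

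*One scale.* Generate $A$ from a Gaussian matrix $A'$ by multiplying the columns in $W_i$ by an independent Haar orthogonal matrix. At a column outside $W_i$, this leaves the modulus of every determinant in (1) unchanged. So, given $A'$, the run is one of the replays with free columns $W_i$. The set $I$ therefore takes at most $n^{2\rho Q}\le n^{6rQ}$ values.

Condition on $A'$ and fix one such value. The rotation makes $\mathcal U_i$ uniformly distributed. Then $M_1$ has the singular values of a $\rho\times(\rho-r)$ block of a Haar matrix of order $2\rho$. The last $r$ rows of $U_i$ span a uniformly distributed subspace of the last $\rho+r$ coordinates. So $M_2$ has the singular values of a $2r\times r$ block of a Haar matrix of order $\rho+r$.

Lemma 4 applies to both matrices with $s=r$. Put $a=6Q+\gamma+1$. By Markov's inequality, each of $\Lambda_d(M_1^{-1})$ and $\Lambda_d(M_2^{-1})$ exceeds $c_0^dn^a$ with probability at most $n^{-ar}$. After a union bound over the values of $I$, each of these events has probability at most $n^{-\gamma-1}$ for the actual set $I$.

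*The two ends.* At the last scale, for a fixed value of $I$, $\hat U_{i_*}$ is a coordinate of a uniform unit vector in the plane. The same union bound gives $|\hat U_{i_*}|\ge n^{-a}$, except with probability $n^{-\gamma-1}$. At the first scale, $A_{I,k}=Z\hat U_0$ with $\sigma(Z)=\sigma(A_{I,2k})$. By (4) and a union bound over all sets of $k$ rows, $\sigma(Z)\ge n^{-\gamma-4}$, except with probability $n^{-\gamma-1}$.

The total failure probability is at most $(2i_*+2)n^{-\gamma-1}\le n^{-\gamma}$. Outside this event, (5) gives
$$\sigma_d(\hat U_0^{-1})\le\Lambda_d(\hat U_0^{-1})^{1/d}\le(2c_0^2)^{i_*}\,n^{a(2i_*+1)/d},$$
and the lemma follows. ∎

*Proof of Theorem 3.* Apply Lemma 5 with $d=1$ and with $\gamma+2$ in place of $\gamma$ to each $I(k)$. By Markov's inequality, $\|A\|_{\max}\le n^{\gamma+3}$ except with probability $n^{-\gamma-1}$. Conclude with (2). ∎

### 4.2 Perturbing a window of columns

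From now on the platform is fixed and $n$ is large. The letter $c$ denotes constants that depend only on $l$, the trees and $\gamma$. They may change from line to line, and they never depend on $\delta$ or on the block sizes. Put
$$d=\lceil\log_2n\rceil,\qquad r=2d .$$
For this $d$, Lemma 5 says that fewer than $d$ singular values lie below $n^{-c}$. We now deal with those that do.

Call a decision *$\delta$-robust* if (1), with the same $I$ and $S$, has the same unique maximizer for all $A'$ with $\|A'-A\|_2\le n\delta$.

**Lemma 6.** *Fix $\delta\in(0,1)$. With probability at least $1-n^{-\gamma}$, we have $\|A\|_2\le n$, and the following implications hold for all calls and all decisions.*

*(a) Let $t$ be a boundary of $C$ with $|I_C(t)|=t\ge1$, and let $k\le n$ satisfy $r\le k-t\le2r$. Suppose that all decisions at columns $>k$ made before $C$ has finished column $t$ are $\delta$-robust. Then $\sigma(A_{I_C(t),k})\ge(\delta/n)^c$.*

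*(b) Suppose that all decisions at columns $>t_C$ made before $C$ starts are $\delta$-robust. Then $\sigma\big((A/F_C)_{S_C,(t_C,k]}\big)\ge(\delta/n)^c$ for every column $k\le|R_C|$ of $C$.*

*(c) Consider a decision $(I,S)$ at column $k$. Suppose that all earlier decisions at columns $>k$ are $\delta$-robust. Then the numbers $|(A/I)_{ik}|$, $i\in S$, differ pairwise by at least $(\delta/n)^c$.*

*Proof.* There are at most $n^4$ choices of an address and of $t$ and $k$. It suffices to obtain a failure probability $O(n^{-\gamma-5})$ for each choice.

For an interval $W$ of columns, write $A=A'+\delta G$. Here $G$ is Gaussian on $W$ and zero elsewhere. The matrix $A'$ is independent of $G$ and has independent centered normal entries, of variance $1-\delta^2$ on $W$ and $1$ elsewhere. Both $\|A\|_2$ and $\|G\|_2$ are at most $n$, except with exponentially small probability. On this event, passing from $A$ to $A'$ changes neither the decisions to the left of $W$ nor the $\delta$-robust decisions.

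(a) Take $W=(t,k]$, and let these columns be free. Under the hypothesis, $I_C(t)$ is one of at most $n^{Q(k-t)}$ sets determined by $A'$. For each such set $I$, let the columns of $Y$ be left singular vectors of $A_{I,t}=A'_{I,t}$ for its $\min(d,t)$ smallest singular values.

Given $A'$, the matrix $Y^TA_{I,(t,k]}$ is a fixed matrix plus $\delta$ times a Gaussian one. The exponent in (4) is at least $(k-t)/2$. Take $\varepsilon=n^{-2Q-\gamma-5}$ in (4) and sum over the sets $I$. Outside an event of the required probability, $\sigma(Y^TA_{I,(t,k]})\ge\theta:=\delta\varepsilon/\sqrt d$ for all of them.

For the actual set $I=I_C(t)$, Lemma 5 shows that all the other singular values of $A_{I,t}$ are at least $n^{-c}$, again with the required probability. (If this set does not exist, apply the lemma to an arbitrary fixed set.) Write a unit vector as $y=y_1+y_2$, with $y_1$ in the range of $Y$ and $y_2$ orthogonal to it. Then
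$$\|y^TA_{I,t}\|_2\ge n^{-c}\|y_2\|_2,\qquad\|y^TA_{I,(t,k]}\|_2\ge\theta\|y_1\|_2-n\|y_2\|_2 .$$
If $\|y_2\|_2\ge\theta/(4n)$, the first bound gives the claim. Otherwise the second is at least $\theta/4$.

(b) Take $W=(t_C,n]$, with no free column. Under the hypothesis, $F_C$ and $S_C$ equal the sets produced by the run on $A'$. Condition on $A'$ and on the rows of $G$ in the first of these two sets. The Schur complement block is then a fixed matrix plus $\delta$ times a Gaussian one, and it has at least as many rows as columns. Apply (4) to its transpose.

(c) Take $W=\{k\}$, and let this column be free. Under the hypothesis, $(I,S)$ is one of at most $n^Q$ pairs determined by $A'$. Fix such a pair and distinct $i,i'\in S$. Given $A'$ and all entries of $G$ except $G_{ik}$, each of $(A/I)_{ik}\pm(A/I)_{i'k}$ is normal with variance $\delta^2$. Its modulus is at most $\delta\varepsilon$ with probability at most $\varepsilon$. Take $\varepsilon=n^{-Q-\gamma-7}$ and a union bound. ∎

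### 4.3 Induction on the tracks

Lemma 6 derives conditioning from robustness. Robustness in turn follows from conditioning and from a gap between the candidates; a similar step for GEPP appears in [4]. The next lemma shows that this reasoning is not circular.

**Lemma 7.** *Assume the conclusions of Lemma 6 for $\delta$, and suppose that all decisions on tracks $<\tau$ are $\delta$-robust. Then every call $u$ of $\Phi_0$ on track $\tau$ satisfies*
$$\sigma(A_{I_u(k),k})\ge(\delta/n)^c$$
*for all its boundaries $k$ with $1\le k\le|R_u|$. Moreover, all decisions on track $\tau$ are $(\delta/n)^c$-robust.*

*Proof.* Let $C_l\supset\dots\supset C_0=u$ be the calls enclosing $u$. Put $t_j=t_{C_j}$ and $t_{-1}=k$. Then $0=t_l\le\dots\le t_0\le t_{-1}$, and $t_{j-1}$ is a boundary of $C_j$. We first observe:

> $(*)$ Every decision at a column $>t_j$ that is made before $C_j$ starts is $\delta$-robust.

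Indeed, the address of such a decision first departs from that of $C_j$ inside some $C_i$ with $i>j$. It cannot lie in an earlier panel of $C_i$, because its column would then be at most $t_{i-1}\le t_j$. So it lies at an earlier node of the same tournament, and its track is smaller than $\tau$.

Let $s_j=\min\{1,\sigma(A_{F_{C_j},t_j})\}$, with $s_j=1$ if $t_j=0$. Let $s_{-1}=\min\{1,\sigma(A_{I_u(k),k})\}$. We show that
$$s_{j-1}\ge(s_j\delta/n)^c\qquad(0\le j\le l). \tag{6}$$
Write $k'=t_{j-1}$. The row set that defines $s_{j-1}$ is $I_{C_j}(k')$. We may assume that $k'>t_j$.

*Step 1: $\kappa_{C_j}(k')\le(n/(s_j\delta))^c$.* If $k'-t_j<r$, apply Lemma 1(c) with $t=t_j$. We have $\sigma(A_{F_{C_j},k'})\ge s_j$ and $2^{Dr}\le(2n)^{2D}$, which gives the bound.

Otherwise we prove $\kappa_C(k')\le(n/\delta)^c$ for a family of calls $C$: the call $C_j$ itself, and every call inside it that ends at column $k'$ and has at least $r$ columns. The decisions at columns $>k'$ made before $C_j$ has finished column $k'$ all precede the start of $C_j$. So they are $\delta$-robust by $(*)$.

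We use induction on the level $i$ of $C$. If $|R_C|\le k'$, then $\kappa_C(k')=1$. Otherwise there are two cases.

- If $b_i\le r$, then $C$ has a boundary $t$ with $r\le k'-t\le2r$. Lemma 6(a) and Lemma 1(c) give the bound, since $2^{2Dr}\le(2n)^{4D}$.
- If $b_i>r$, then $i\ge1$, and the calls made for the panel of $C$ ending at $k'$ belong to the family. Lemma 1(a) gives the bound.

*Step 2: $\sigma(A_{R_{C_j},k'})\ge(s_j\delta/n)^c$.* By $(*)$ and Lemma 6(b), the Schur complement of $A_{F_{C_j},t_j}$ in this matrix has smallest singular value at least $(\delta/n)^c$. Block elimination writes $A_{R_{C_j},k'}$ as a product of three factors. The middle one is block diagonal, formed by $A_{F_{C_j},t_j}$ and this Schur complement. The outer ones are unit block triangular, with inverses of norm at most $1+n/s_j$. The bound follows.

*Step 3.* By the definition of $\kappa$,
$$\sigma(A_{I_{C_j}(k'),k'})\ge\frac{\sigma(A_{R_{C_j},k'})}{\sqrt n\;\kappa_{C_j}(k')},$$
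which proves (6). Since $s_l=1$, applying (6) $l+1$ times proves the first assertion.

Now take a decision $(I,S)$ of $u$ at column $k$. We have just shown that $s:=\min\{1,\sigma(A_{I,k-1})\}\ge(\delta/n)^c$, with $s=1$ if $k=1$. The decision compares the moduli of the numbers
$$(A/I)_{ik}=A_{ik}-A_{\{i\},k-1}\,A_{I,k-1}^{-1}\,A_{I,(k-1,k]},\qquad i\in S.$$
A perturbation of $A$ of norm $\zeta\le s/2$ changes each of them by $O(\zeta n^2/s^2)$. By $(*)$ with $j=0$ and Lemma 6(c), their moduli are separated by at least $(\delta/n)^c$. Hence the decision is $(\delta/n)^{c}$-robust, for a larger $c$. ∎

*Proof of Theorem 2.* Use Lemma 6 with $\gamma+1$ in place of $\gamma$, and let $c\ge1$ be the resulting constant of Lemma 7. Define
$$\delta_1=1/n,\qquad\delta_{\tau+1}=(\delta_\tau/n)^c .$$
These numbers are deterministic, and $\delta_{Q+1}=n^{-O(1)}$ because $Q$ is fixed. With probability at least $1-Qn^{-\gamma-1}\ge1-n^{-\gamma}$, the conclusions of Lemma 6 hold for all of $\delta_1,\dots,\delta_Q$.

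On this event, Lemma 7 shows by induction that all decisions on tracks $\le\tau$ are $\delta_{\tau+1}$-robust. The induction starts because there is no track below $1$. Thus every decision is $\delta_{Q+1}$-robust, which gives the last assertion of the theorem.

Each final pivot set $I(k)$ equals $I_u(k)$ for a call $u$ of $\Phi_0$ that sits at the root at every level. So Lemma 7 also gives $\sigma(A_{I(k),k})\ge\delta_{Q+1}$ for all $k$. The bounds on $g(A)$ and $L$ follow from (2). ∎

## 5 Conclusion

We have examined the stability question of [3] from two sides. In the worst case, tournament pivoting is strictly less stable than partial pivoting. With a cyclic layout and well separated block sizes, each level of recursion multiplies the logarithm of the growth factor by about the height of its tree plus one. On Gaussian matrices, growth is polynomial on every fixed platform, at any depth and for the block sizes that minimize communication.

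Several restrictions remain. All statements concern exact arithmetic. For $l\ge2$ the lower bound is proved for the cyclic layout, and not for the contiguous blocks used in the pseudocode of [3]; the other results cover both. The exponent given by the proof of Theorem 2 grows at least exponentially with $Q$, and Theorem 3 is quasi-polynomial only for polylogarithmic $Q$. Whether the growth on Gaussian matrices is polynomial uniformly in the platform, and whether it has the order $n^{1/2+o(1)}$ of partial pivoting, are questions that we leave open.

## References

[1] S. Donfack, L. Grigori and A. Khabou. Avoiding communication through a multilevel LU factorization. *Euro-Par*, 2012.

[2] L. Grigori, J. Demmel and H. Xiang. CALU: a communication optimal LU factorization algorithm. *SIAM J. Matrix Anal. Appl.* 32, 2011.

[3] L. Grigori, M. Jacquelin and A. Khabou. Multilevel communication optimal LU and QR factorizations for hierarchical platforms. arXiv:1303.5837, 2013.

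[4] H. Huang and K. Tikhomirov. Average-case analysis of the Gaussian elimination with partial pivoting. arXiv:2206.01726, 2022.

[5] A. Khabou, J. Demmel, L. Grigori and M. Gu. LU factorization with panel rank revealing pivoting and its communication avoiding version. arXiv:1208.2451, 2012.

[6] A. Sankar. *Smoothed analysis of Gaussian elimination.* PhD thesis, MIT, 2004.

[7] A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 2006.

[8] R. Shah and J. Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.

[9] L. N. Trefethen and R. Schreiber. Average-case stability of Gaussian elimination. *SIAM J. Matrix Anal. Appl.* 11, 1990.

[10] J. Urschel. On the growth factor of random matrices. arXiv:2610.06785, 2026.

[11] J. H. Wilkinson. Error analysis of direct methods of matrix inversion. *J. ACM* 8, 1961.

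## A Appendix: proof of Lemma 4

All $q$ singular values of $T^\dagger$ are at least $1$, so we may assume that $d\le q$. Let $M=(T^\dagger)^T$. Then $M^TM=(T^TT)^{-1}$, and the law of $M$ is invariant under right multiplication by orthogonal matrices. Write $\operatorname{vol}(Y)=\det(Y^TY)^{1/2}$, and let $\Gamma$ be an independent $q\times d$ Gaussian matrix. We bound $\mathbb E\operatorname{vol}(M\Gamma)^s$ from both sides.

**From below.** Project on the top $d$ left singular vectors of $M$. This gives $\operatorname{vol}(M\Gamma)\ge\Lambda_d(M)\,|\det\Gamma_0|$, where $\Gamma_0$ is a $d\times d$ Gaussian matrix given $M$. The modulus $|\det\Gamma_0|$ is distributed as a product of independent variables $\chi_1,\dots,\chi_d$. For an absolute constant $c'>0$, therefore,
$$\mathbb E\operatorname{vol}(M\Gamma)^s\ge(\mathbb E\chi_1^s)^d\;\mathbb E\Lambda_d(M)^s\ge(c'\sqrt s)^{sd}\;\mathbb E\Lambda_d(M)^s .$$

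**From above.** Let $M'$ consist of the last $d$ columns of $M$. By invariance,
$$\mathbb E\operatorname{vol}(M\Gamma)^s=\mathbb E\operatorname{vol}(\Gamma)^s\;\mathbb E\operatorname{vol}(M')^s .$$
Hadamard's inequality bounds the first factor by $(\mathbb E\chi_q^s)^d\le(q+s)^{sd/2}\le(6s)^{sd/2}$.

By Jacobi's identity for complementary minors, $\operatorname{vol}(M')=\prod_{i=q-d+1}^qh_i^{-1}$, where $h_i$ is the distance from column $i$ of $T$ to the span of the preceding columns. Condition on the preceding columns of the Haar matrix. Then $h_i$ is the length of the projection of a uniform unit vector in dimension $m-i+1$ on a subspace of dimension $p-i+1$. So $h_i^2$ has the beta law with parameters
$$\alpha=\frac{p-i+1}2\in\Big[\frac{s+1}2,\,3s\Big],\qquad\beta=\frac{m-p}2\in\Big[\frac12,\,3s\Big].$$
The beta function $\mathrm B$ decreases in each argument. The conditional expectation of $h_i^{-s}$ is thus
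$$\frac{\mathrm B(\alpha-s/2,\beta)}{\mathrm B(\alpha,\beta)}\le\frac{\mathrm B(1/2,1/2)}{\mathrm B(3s,3s)}\le(c'')^s,$$
for an absolute constant $c''$. Hence $\mathbb E\operatorname{vol}(M')^s\le(c'')^{sd}$.

Comparing the two bounds proves the lemma with $c_0=\sqrt6\,c''/c'$. ∎
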